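# MAXIMIZATION OF BURG'S MATRIX ENTROPY WHEN EVERY FEASIBLE MATRIX IS SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman's row-action method is analyzed for the entropy $\log\det X$, and for all logarithmically homogeneous self-concordant barriers, when the feasible set is nonempty, bounded and contained in the boundary of the cone. We assume nonzero right-hand sides, almost cyclic control and underrelaxation bounded away from zero. The $k$-th iterate then stays within constant factors of the quadratic penalty path at parameter $k$. The constraint violation has exact order $k^{-1/2}$, however degenerate the system is, and in the matrix case every limit point is a feasible matrix of maximal rank. The same holds for a closed-form algorithm under a sign condition, and for Gaussian iterative proportional scaling with nonsingular marginals when no maximum likelihood estimate exists. If the singularity degree is one, the matrix iterates converge to the analytic center. In general they need not converge, even with cyclic control and no relaxation.

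## 1. INTRODUCTION

Burg's entropy $\sum_j\log x_j$ has the matrix form

$$B(X)=\log\det X,\qquad X\succ0. \tag{1}$$

Its maximization over linear constraints occurs in covariance selection (see, e.g., [19]), matrix nearness problems (see, e.g., [10]) and semidefinite programming (see, e.g., [20]). Bregman's method [6] treats one constraint at a time. Its block version for prescribed principal submatrices is iterative proportional scaling (IPS), the classical algorithm for Gaussian graphical models [19].

Censor, De Pierro and Iusem [8] proved convergence of an underrelaxed Bregman algorithm, and of a closed-form "hybrid" algorithm, for Burg's entropy of vectors. They dealt with the singularity of the logarithm by showing that a positive feasible point confines the iterates to a compact subset of the open orthant. Later work covers Legendre functions [2,3], free control [13] and linear rates [14,16]. All these results require a feasible point at which the entropy is finite.

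For Shannon's entropy this requirement is harmless, because that function is finite on the boundary. Thus discrete proportional fitting converges whenever the marginals are consistent [9]. For (1) it is Slater's condition, which can fail for structural reasons. In a Gaussian graphical model with few observations it may fail with positive probability, although every step of IPS is well defined [7]. The Bregman distance from every feasible point to every iterate is then infinite, and the dual objective is unbounded. Moreover, several steps of facial reduction [5] may be needed to find the face containing the feasible set. Their number is the *singularity degree* [21].

This paper analyzes that case. For bounded feasible sets, nonzero right-hand sides, almost cyclic control and relaxation parameters bounded away from zero, we show that Bregman's method behaves as a path-following method (Theorem 1). Its residual is of exact order $k^{-1/2}$ for every singularity degree, and all its limit points lie in the relative interior of the minimal face. The theorem holds for every proper cone with a logarithmically homogeneous self-concordant barrier. It also covers IPS and a matrix version of the hybrid algorithm.

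For (1) we prove convergence to the analytic center when the singularity degree is one (Theorem 2). We then show that the general result cannot be strengthened in three natural directions. Asymptotic feasibility can fail if the control is merely repetitive, or if zero right-hand sides are admitted. Under all our hypotheses, the cyclic unrelaxed method can still fail to converge (Theorem 3).

The closest earlier results concern exact paths or full gradient steps. Sremac, Woerdeman and Wolkowicz [20] showed that a path of exact log-determinant maximizers ends in the relative interior of a spectrahedron, and gave a condition for its end to be the analytic center. Halická, de Klerk and Roos [12] showed that a central path can miss the analytic center. The comparison of gradient descent with a regularization path, in the absence of minimizers, appears in [15]; see [18] for gradient methods on functions unbounded below. Coordinate steps lack the nonexpansiveness of gradient steps. We compare with the path at a parameter determined by the distance traveled, and control individual iterates by a packing argument.

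## 2. BREGMAN'S ALGORITHM FOR BARRIER ENTROPIES

Let $K$ be a closed, convex, pointed cone with nonempty interior in a Euclidean space, and let $K^*$ be its dual cone. The symbol $\preceq$ denotes the order induced by either cone. For both orders, $-y\preceq h\preceq y$ implies $\|h\|\le C\|y\|$, with $C$ depending only on the cone.

Let $f$ be a self-concordant barrier for $K$ with $f(tx)=f(x)-\nu\log t$. The main example is $f=-B$ on positive definite matrices of order $n$, with $\nu=n$. We use the following facts [17, Chapter 2].

(*i*) The Hessian of $f$ is positive definite, and $\langle\nabla^2f(x)h,h\rangle<1$ implies $x+h\in\operatorname{int}K$.

(*ii*) The function $f_*(s)=\sup_x\{-\langle s,x\rangle-f(x)\}$ is a barrier of the same kind for $K^*$, with the same $\nu$.

(*iii*) The relations $s=-\nabla f(x)$ and $x=-\nabla f_*(s)$ define mutually inverse bijections between the interiors of the cones, and $\langle s,x\rangle=\nu$.

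Throughout, $x$ and $s$ with the same decoration are related as in (*iii*). The Bregman distances of $f$ and $f_*$ satisfy

$$D(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle=D_*(s,s'). \tag{2}$$

There are $m$ constraints, each of the form $\langle a^i,x\rangle=b_i$ or $\langle a^i,x\rangle\le b_i$, with $a^i\ne0$. Let $A$ have rows $a^i$, and let $F$ be the set of solutions in $K$. Put

$$Z=\{z\in\mathbb R^m\mid z_i\ge0\text{ for every inequality }i\}.$$

The vector of violations $\operatorname{res}(x)$ is the orthogonal projection of $Ax-b$ onto $Z$. Our hypotheses are:

**(H1)** $F\neq\emptyset$ and $F\cap\operatorname{int}K=\emptyset$.

**(H2)** $A^Tz\in\operatorname{int}K^*$ for some $z\in Z$.

**(H3)** The constraints are partitioned into blocks of two kinds. A *row* is a single constraint with $b_i\ne0$. A *marginal*, allowed when $f=-B$, prescribes a principal submatrix $X_{JJ}=\Sigma_J\succ0$. The sets $J$ may overlap.

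For nonempty $F$, (H2) is equivalent to boundedness of $F$. Zero right-hand sides can always be removed: adjoin a variable $x_0$ with barrier $-\log x_0$ and equation $x_0=1$, and add this equation to each homogeneous constraint.

The dual function and its gradient are

$$\phi(z)=f_*(A^Tz)+\langle b,z\rangle,\qquad \nabla\phi(z)=b-Ax,\qquad s=A^Tz. \tag{3}$$

For $\bar x\in F$ and $z\in Z$ with $s=A^Tz\in K^*$,

$$0\le\langle\bar x,s\rangle\le\langle b,z\rangle. \tag{4}$$

**Algorithm 1. Underrelaxed Bregman algorithm.**

Let $\{I(k)\}$ be an almost cyclic sequence of blocks: each block occurs among any $M$ consecutive terms. Let $0<\varepsilon\le\alpha_k\le1$.

*Initialization:* Take $z^0\in Z$ with $s^0=A^Tz^0\in\operatorname{int}K^*$.

*Iterative step:* With $I=I(k)$, let $z^{k+1}$ minimize

$$f_*(A^Tz)+\langle\alpha_kb_I+(1-\alpha_k)A_Ix^k,\ z_I\rangle \tag{5}$$

over those $z\in Z$ which agree with $z^k$ outside $I$. Put $s^{k+1}=A^Tz^{k+1}$ and $x^{k+1}=-\nabla f_*(s^{k+1})$.

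For Burg's entropy of vectors and inequality rows, this is Algorithm 1 of [8]. We compare its iterates with the *penalty path*

$$x(t)=\arg\min_x\Big\{f(x)+\frac t2\|\operatorname{res}(x)\|^2\Big\},\qquad t>0. \tag{6}$$

## 3. CONVERGENCE ANALYSIS FOR ALGORITHM 1

In this section $C$ and $c$ denote positive constants, which may change from line to line. They depend only on $f$, the constraints, $z^0$, $M$ and $\varepsilon$. In particular, they are uniform over the admissible controls.

**Theorem 1.** *Under (H1)–(H3), Algorithm 1 is well defined, and the following hold for all $k\ge1$.*

(a) $C^{-1}x(k)\preceq x^k\preceq Cx(k)$.

(b) $C^{-1}k^{-1/2}\le\|\operatorname{res}(x^k)\|\le Ck^{-1/2}$ *and* $\|x^{k+1}-x^k\|\le Ck^{-1/2}$. *Also* $|\langle a^i,x^k\rangle-b_i|\le Ck^{-1/2}$ *whenever* $z^k_i\neq0$.

(c) $\|z^k\|\le C\sqrt k$, $\ \|s^k\|\ge C^{-1}\sqrt k$ *and* $0\le\langle b,z^k\rangle\le C$.

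(d) $\|x^k\|\le C$, *and* $\bar x\preceq Cx^k$ *for every* $\bar x\in F$.

*Consequently, every limit point of $\{x^k\}$ belongs to $F$ and to the relative interior of the smallest face of $K$ containing $F$.*

The proof rests on three lemmas. The first is a standard consequence of (*i*).

**Lemma 1.** *Suppose $D(x',x)\le\delta$, and let $\tau_-\le1\le\tau_+$ be the roots of $\tau-1-\log\tau=\delta$. Then*

$$\tau_-x\preceq x'\preceq\tau_+x,\qquad \tau_-s'\preceq s\preceq\tau_+s',\qquad |\tau_\pm-1|\le2(\sqrt\delta+\delta). \tag{7}$$

*Furthermore, for all $x\in\operatorname{int}K$, $h\in K$ and $e\in K^*$,*

$$h\preceq4\langle s,h\rangle x,\qquad e\preceq4\langle x,e\rangle s. \tag{8}$$

**Proof.** Let $\tau$ be the largest number with $\tau x\preceq x'$, or the smallest with $x'\preceq\tau x$. We need only consider $\tau<1$ in the first case and $\tau>1$ in the second. In both cases $x+T(x'-x)$ lies on the boundary of $K$ for $T=1/(1-\tau)$. By (*i*), the function $\psi(t)=f(x+t(x'-x))$ satisfies $\psi''(t)\ge(T-t)^{-2}$ on $[0,1]$. Hence

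$$\delta\ge\int_0^1(1-t)\psi''(t)\,dt\ge\tau-1-\log\tau.$$

This gives the first part of (7). The second follows by applying it to $f_*$ and using (2). The third follows from $\tau-1-\log\tau\ge(\tau-1)^2/(2\max\{1,\tau\})$.

For (8), normalize $h\ne0$ so that $\langle s,h\rangle=1$. Since $f$ decreases in the directions of $K$, we have $D(x+h,x)\le1$, and (7) gives $h\preceq4x$. The dual statement is proved in the same way. □

The iterative step is now seen to be well defined. By (H1) and (H3), each block on its own is satisfied by an interior point $\hat x$. For a row, perturb a feasible point and rescale it if necessary. Then $\tilde x=\alpha_k\hat x+(1-\alpha_k)x^k$ satisfies the block with the relaxed right-hand side, so (5) is bounded below by $D_*(A^Tz,\tilde s)$ plus a constant. Lemma 1 and the linear independence of the constraints within a block give a unique minimizer.

Set $\phi=+\infty$ outside $\{z\in Z\mid A^Tz\in\operatorname{int}K^*\}$. Then $\partial\phi(z)=\nabla\phi(z)+N(z)$, where $N(z)$ is the normal cone of $Z$. A vector $y\in N(z)$ has $y_i\le0$ at inequalities with $z_i=0$, and $y_i=0$ elsewhere. Therefore

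$$\|\operatorname{res}(x)\|\le\|g\|\quad\text{for }g\in\partial\phi(z). \tag{9}$$

For every $x$ and every $w\in Z$ we have $\langle A^Tw,x\rangle\le\langle b,w\rangle+\|w\|\|\operatorname{res}(x)\|$. Taking $w=z^0$ gives

$$\|x\|\le C(1+\|\operatorname{res}(x)\|),\qquad x\in K. \tag{10}$$

By (H1), the polyhedron defined by the constraints can be separated from $\operatorname{int}K$. Linear programming duality then provides $d\in Z$ with $A^Td\in K^*\setminus\{0\}$ and $\langle b,d\rangle\le0$. Taking $w=d$, and using (8) with $e=A^Td$, gives

$$\|\operatorname{res}(x)\|\ge c/\|s\|,\qquad x\in\operatorname{int}K. \tag{11}$$

**Lemma 2.** *Put $\delta_k=\phi(z^k)-\phi(z^{k+1})$. Then*

$$D(x^{k+1},x^k)\le\delta_k,\qquad\|z^{k+1}-z^k\|\le C(\sqrt{\delta_k}+\delta_k). \tag{12}$$

*There is a constant $\bar\delta\in(0,1]$ such that, if $k\ge M$ and $\Delta=\phi(z^{k-M})-\phi(z^k)\le\bar\delta$, then some $g\in\partial\phi(z^k)$ satisfies $\|g\|\le C\sqrt\Delta$.*

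**Proof.** Optimality in (5) means that, for some $y\in N(z^{k+1})$,

$$\nabla_I\phi(z^{k+1})+y_I=\frac{1-\alpha_k}{\alpha_k}A_I(x^{k+1}-x^k). \tag{13}$$

Let $u=z^{k+1}-z^k$. We have $\langle y,u\rangle\ge0$ and $\langle x^{k+1}-x^k,A^Tu\rangle\le0$. Thus

$$\langle\nabla\phi(z^{k+1}),u\rangle\le0. \tag{14}$$

It follows that $\delta_k=D(x^{k+1},x^k)+|\langle\nabla\phi(z^{k+1}),u\rangle|$. With $\omega=2(\sqrt{\delta_k}+\delta_k)$, Lemma 1 gives

$$\pm A^Tu\preceq\omega s^{k+1},\qquad\|x^{k+1}-x^k\|\le C\omega\|x^k\|. \tag{15}$$

For a row $i$,

$$|b_iu_i|=|\langle\nabla\phi(z^{k+1}),u\rangle+\langle x^{k+1},A^Tu\rangle|\le\delta_k+\nu\omega.$$

For a marginal, $A^Tu$ is a matrix $V$ supported on $J\times J$. Multiply the first relation of (15) on both sides by $X^{k+1}$ and take the $JJ$ block. Since $X^{k+1}_{JJ}\succeq\varepsilon\Sigma_J$, we obtain

$$\pm V_{JJ}\preceq\omega(X^{k+1}_{JJ})^{-1}\preceq(\omega/\varepsilon)\Sigma_J^{-1}.$$

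This proves (12). From (13) and (15) we also get

$$\|\nabla_I\phi(z^{k+1})+y_I\|\le C\sqrt{\delta_k}\,(1+\|x^k\|)\quad\text{if }\delta_k\le1. \tag{16}$$

Now suppose $\Delta\le1$. By (7), all of $x^{k-M},\dots,x^k$ are within $C\sqrt\Delta\|x^k\|$ of $x^k$. For each block, take the vector $y_I$ from its last use before time $k$. Its multipliers have not changed since that use, so these vectors form an element of $N(z^k)$. By (16), the resulting $g\in\partial\phi(z^k)$ satisfies

$$\|g\|\le C\sqrt\Delta(1+\|x^k\|)\le C\sqrt\Delta(1+\|g\|),$$

where we used (9) and (10). The last assertion follows for small $\bar\delta$. □

The next lemma converts estimates on average into estimates at every iteration. Its hypotheses are a form of the sufficient decrease and relative error conditions of [1]. No minimizer or lower bound is assumed.

**Lemma 3.** *Let $\phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex and let $L\ge1$. Suppose that points $w^j\in\operatorname{dom}\phi$, numbers $\lambda_j>0$ and vectors $g^{j+1}\in\partial\phi(w^{j+1})$ satisfy*

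$$\phi(w^j)-\phi(w^{j+1})=\lambda_j^2,\qquad\|w^{j+1}-w^j\|\le L\lambda_j,\qquad\|g^{j+1}\|\le L\lambda_j.$$

*Then $\lambda_N\le\Gamma\lambda_j$ for all $j\le N$, where $\Gamma$ depends only on $m$ and $L$.*

**Proof.** By convexity, $\lambda_i^2\le\|g^i\|\|w^{i+1}-w^i\|$, so $\lambda_i\le L^2\lambda_{i-1}$. For $i\le N$ define

$$\mu_i=\min_{i\le l\le N}\lambda_l,\qquad E_i=\phi(w^i)-\phi(w^{N+1}),\qquad w^i-w^{N+1}=\rho_iv_i,$$

with $\rho_i>0$ and $\|v_i\|=1$. Then $\rho_i\le L\sum_{l=i}^N\lambda_l\le LE_i/\mu_i$.

Call $i$ a *jump* if $\mu_i>\mu_{i-1}$. At a jump, $\lambda_{i-1}=\mu_{i-1}$. Hence $\mu_i\le L^2\mu_{i-1}$, and

$$\mu_i/L\le E_i/\rho_i\le\langle g^i,v_i\rangle\le\|g^i\|\le L\mu_i. \tag{17}$$

For jumps $i<l$,

$$\rho_i\langle g^l,v_i\rangle=\langle g^l,w^i-w^l\rangle+\rho_l\langle g^l,v_l\rangle\le E_i+L^2E_l\le2L^2E_i.$$

Thus $\langle g^l,v_i\rangle\le2L^3\mu_i$. If $\mu_l\ge4L^4\mu_i$, then (17) yields $\langle g^l,v_l-v_i\rangle\ge\mu_l/(2L)$, and so

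$$\|v_l-v_i\|\ge1/(2L^2). \tag{18}$$

Starting from $j$, repeatedly select the first index at which $\mu$ has grown by a factor of at least $4L^4$. Each selected index is a jump, and the actual factor is at most $4L^6$. By (18), the number of selections is at most a packing number $P=P(m,L)$ of the unit sphere. Therefore $\lambda_N=\mu_N\le(4L^6)^{P+1}\lambda_j$. □

**Proof of Theorem 1.**

*Step 1: the path.* Let $z(t)$ be the unique minimizer in

$$\Psi(t)=\min_z\{\phi(z)+\|z\|^2/(2t)\}. \tag{19}$$

Its optimality condition is $z(t)=t\operatorname{res}(x)$, where $x=-\nabla f_*(A^Tz(t))$. This says that $x$ solves (6), so $x=x(t)$. Differentiation along the ray through $z(t)$ gives $\langle b,z(t)\rangle+\|z(t)\|^2/t=\nu$. By (4),

$$\|z(t)\|^2\le\nu t. \tag{20}$$

In particular, (10) shows that $x(t)$ is bounded for $t\ge1$. For $t\le t'$, insert $\sqrt{t/t'}\,z(t')$ in (19). Homogeneity and (4) give

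$$0\le\Psi(t)-\Psi(t')\le\tfrac\nu2\log(t'/t). \tag{21}$$

*Step 2: comparison by distance traveled.* Put $w^j=z^{jM}$ and $\Delta_j=\phi(w^j)-\phi(w^{j+1})$. By (12), the steps between $w^j$ and $w^{j+1}$ have total length at most $\ell_j=C_1(\sqrt{\Delta_j}+\Delta_j)$, for a fixed constant $C_1$. Define

$$R_0=\max\{1,\|z^0\|,2\nu C_1/\sqrt{\bar\delta}\},\qquad R_{j+1}=R_j+\ell_j,\qquad G_j=\phi(w^j)-\Psi(R_j^2).$$

Since $\|w^j\|\le R_j$, we have $G_j\ge-1/2$. By (21),

$$G_{j+1}-G_j\le-\Delta_j+\frac{\nu\ell_j}{R_j}\le-\frac{\Delta_j}2+\frac{\nu C_1\sqrt{\Delta_j}}{R_j}. \tag{22}$$

Suppose $G_{j+1}>G_j$. Then $\sqrt{\Delta_j}\le2\nu C_1/R_j\le\sqrt{\bar\delta}$. So $\ell_j\le2C_1$, and Lemma 2 provides $g\in\partial\phi(w^{j+1})$ with $\|g\|\le C/R_j$. Convexity and (20) give

$$G_{j+1}\le\langle g,w^{j+1}-z(R_{j+1}^2)\rangle\le(1+\sqrt\nu)R_{j+1}\|g\|\le C.$$

Hence $G_j$ is bounded. Returning to (22), we find $\Delta_j\le C$, and so $\ell_j\le C\sqrt{\Delta_j}\le C$. By (21),

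$$\sum_{i=j}^{N-1}\Delta_i\le C+\nu\log(R_N/R_j),\qquad j\le N. \tag{23}$$

*Step 3: growth of $R_j$.* Given $N$, let $j$ be the first index with $R_j\ge R_N/2$. Then $R_j\le R_N/2+C$. By (23) and the Cauchy–Schwarz inequality, $R_N-R_j\le C\sqrt N$. Thus $R_N^2\le C(N+1)$.

Conversely, $\Delta_j\ge c/R_j^2$. This is clear if $\Delta_j>\bar\delta$, and otherwise follows from Lemma 2, (9) and (11). By (23), at most $C4^p$ indices $j$ satisfy $2^pR_0\le R_j<2^{p+1}R_0$. Summing over $p$, we conclude that

$$c(j+1)\le R_j^2\le C(j+1). \tag{24}$$

*Step 4: proof of (a).* Let $k\ge1$ and $jM\le k<(j+1)M$. Then $\|z^k\|\le R_{j+1}\le C\sqrt k$. Step 2, (21) and (24) give

$$\phi(z^k)+\|z^k\|^2/(2k)-\Psi(k)\le C.$$

By optimality of $z(k)$, the left side is at least $D_*(s^k,A^Tz(k))=D(x(k),x^k)$. Lemma 1 now gives (a), and hence $\|x^k\|\le C$.

*Step 5: the remaining estimates.* Lemma 3 applies with $\lambda_j=\sqrt{\Delta_j}$. The required subgradient comes from Lemma 2 when $\Delta_j\le\bar\delta$. Otherwise we use $\nabla\phi(w^{j+1})$, which is now known to be bounded. By (23) and (24), $\sum_{N/2\le j\le N}\Delta_j\le C$. Therefore $\Delta_N\le C/(N+1)$, and $\delta_k\le C/k$.

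Applying Lemma 2 again, and using boundedness for small $k$, we obtain $g^k\in\partial\phi(z^k)$ with $\|g^k\|\le Ck^{-1/2}$. If $z_i^k\ne0$, then $g^k_i=b_i-\langle a^i,x^k\rangle$. Together with (9), (11) and (15), this proves (b) and the lower bound on $\|s^k\|$. Also

$$\langle b,z^k\rangle=\nu+\langle g^k,z^k\rangle\le C,$$

which completes (c). Now (4) and (8) give (d).

A limit point is feasible by (b). By (d), the face which it generates contains $F$, and is therefore the smallest such face. □

## 4. THE HYBRID ALGORITHM

From now on $f=-B$. We write $X$, $S=X^{-1}$ and $A_i$ for $x$, $s$ and $a^i$. The following step replaces the nonlinear equation in (5) by a formula involving one extreme eigenvalue. For diagonal data it is the hybrid step of [8].

**Algorithm 2. Hybrid algorithm for the matrix entropy.**

Assume that all blocks are rows and that $b_iA_i\succeq0$. Let $0<\varepsilon\le\lambda_k\le1$. The control and initialization are those of Algorithm 1.

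*Iterative step:* For the current row $i$, let $\mu_1,\dots,\mu_n\ge0$ be the eigenvalues of $(X^k)^{1/2}A_i(X^k)^{1/2}/b_i$. Let $\mu$ be their maximum, and let $\sigma=\langle A_i,X^k\rangle/b_i$ be their sum. Set

$$z_i^{k+1}=z_i^k-\frac{\lambda_k(1-\sigma)}{b_i\mu}, \tag{25}$$

replacing a negative value by zero if row $i$ is an inequality. The other multipliers are unchanged.

**Proposition 1.** *Under (H1)–(H3) and the assumptions of Algorithm 2, all conclusions of Theorem 1 hold for Algorithm 2.*

**Proof.** Section 3 used the form of the step only through (14) and (16). Without truncation, $(X^k)^{1/2}S^{k+1}(X^k)^{1/2}$ has eigenvalues $\kappa_j=1-\lambda_k(1-\sigma)\mu_j/\mu$. They lie between $1$ and $\sigma$. Hence $S^{k+1}\succ0$, and

$$\langle A_i,X^{k+1}\rangle/b_i=\sum_j\mu_j/\kappa_j$$

also lies between $1$ and $\sigma$. Truncation amounts to decreasing $\lambda_k$. In either case the step moves toward the hyperplane without crossing it, which is (14).

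After a truncated step, $z_i^{k+1}=0$ and $\nabla_i\phi(z^{k+1})\ge0$, so the left side of (16) can be made zero. Otherwise one $\kappa_j$ equals $1-\lambda_k(1-\sigma)$. For $\delta_k\le1$, Lemma 1 then gives $|1-\sigma|\le C\sqrt{\delta_k}$, and (16) holds with $y=0$. □

## 5. THE RANK AND THE LIMIT OF THE MATRIX ITERATES

Let $r$ be the maximal rank of a matrix in $F$. We write $\asymp$ for equality up to positive constant factors.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Proposition 1, every limit point of $\{X^k\}$ is feasible and has rank $r$. There are rational numbers*

$$0=\gamma_1=\dots=\gamma_r<\gamma_{r+1}\le\dots\le\gamma_n=\tfrac12,$$

*depending only on the constraints, such that the $j$-th largest eigenvalue of $X^k$ is $\asymp k^{-\gamma_j}$.*

**Proof.** The first assertion follows from Theorem 1(b),(d). The path (6) is defined by $X\succ0$ and $X^{-1}=tA^T\operatorname{res}(X)$. Its ordered eigenvalues are thus positive semialgebraic functions of $t$. Each such function is asymptotic to a positive multiple of a rational power of $t$, by Puiseux expansion [4]. Theorem 1(a) transfers these orders to $X^k$. The stated restrictions follow from the first assertion and from $\|S^k\|\asymp\sqrt k$. □

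Consider a graph on $\{1,\dots,n\}$ and a sample covariance matrix $\Sigma\succeq0$ whose submatrices on the maximal cliques are nonsingular. IPS starts from a matrix $S^0\succ0$ which vanishes at nonadjacent pairs. At a clique $J$ it adds $\Sigma_{JJ}^{-1}-(X^k_{JJ})^{-1}$ to $S^k_{JJ}$. This is Algorithm 1 with marginals and $\alpha_k=1$. The matrix $\Sigma$ is feasible, and the maximum likelihood estimate exists exactly when there is a positive definite feasible matrix. We obtain the following.

**Corollary 2.** *Suppose that the clique marginals are nonsingular and that the maximum likelihood estimate does not exist. Then IPS with almost cyclic control is bounded and fits the marginals with error $\asymp k^{-1/2}$. All its limit points are positive semidefinite completions of maximal rank.*

Under (H1), the *singularity degree is one* if some $d\in Z$ has $\langle b,d\rangle=0$ and $A^Td\succeq0$ of rank $n-r$. The *analytic center* $X^*$ is the unique matrix in $F$ which maximizes the product of the $r$ largest eigenvalues.

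**Theorem 2.** *Under the hypotheses of Theorem 1 or Proposition 1, if $f=-B$ and the singularity degree is one, then $X^k\to X^*$.*

**Proof.** The case $r=0$ follows from Corollary 1. Otherwise, choose an orthonormal basis whose first $r$ vectors span $\ker A^Td$, and partition matrices accordingly. Every $Y\in F$ has the form $\operatorname{diag}(Y_{11},0)$. Optimality of $X^*$ gives

$$\langle(X^*_{11})^{-1},Y_{11}\rangle\le r,\qquad Y\in F. \tag{26}$$

We omit the index $k$. Since $\langle A^Td,X\rangle\le\|d\|\|\operatorname{res}(X)\|$, we have $X_{22}=O(k^{-1/2})$. By (4) and Theorem 1(c), $S_{11}=O(1)$ and $S_{22}=O(k^{1/2})$. Positive definiteness then gives $S_{12}=O(k^{1/4})$.

Consider the linear map $z\mapsto((A^Tz)_{11},(A^Tz)_{12},\langle b,z\rangle)$. On each of the finitely many coordinate subspaces it has a bounded right inverse on its image. Hence there is $z'=O(k^{1/4})$ with the same image as $z$ and with support contained in that of $z$. By Theorem 1(b),

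$$o(1)=\langle z',AX-b\rangle=\langle S_{11},X_{11}\rangle+2\langle S_{12},X_{12}\rangle-\langle b,z\rangle+o(1).$$

The identity $SX=I$ gives $\langle S_{11},X_{11}\rangle+\langle S_{12},X_{12}\rangle=r$. Since $S_{11}\succeq X_{11}^{-1}$, it follows that

$$\langle X_{11}^{-1},X^*_{11}\rangle\le\langle b,z\rangle=2r-\langle S_{11},X_{11}\rangle+o(1)\le r+o(1).$$

Let $Y$ be a limit point, and put $T=Y_{11}^{-1/2}X^*_{11}Y_{11}^{-1/2}$. We have shown that $\operatorname{tr}T\le r$, while (26) says that $\operatorname{tr}T^{-1}\le r$. Therefore $T=I$ and $Y=X^*$. □

## 6. THE LIMITS OF THE CONVERGENCE ANALYSIS

In this section all constraints are equations, and Algorithm 1 is used with $\alpha_k=1$.

The first two examples have order four. Write $x=X_{11}$, $q=X_{12}$, $p=X_{22}$, $w=X_{33}$ and $u=X_{44}$. In both,

$$S=\begin{pmatrix}\xi&-\eta\\-\eta&\pi\end{pmatrix}\oplus(\eta)\oplus(\upsilon),$$

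where the four parameters are independent linear functions of $z$. With $\rho=\eta^2/(\xi\pi-\eta^2)$,

$$\xi x=\pi p=1+\rho,\qquad\eta q=\rho,\qquad\eta w=1. \tag{27}$$

**Example 1 (repetitive control is not enough).** The system

$$x=1,\qquad x+w-2q=1,\qquad u=1,\qquad u+p=1$$

satisfies (H1)–(H3). Under cyclic control, from any admissible start, Theorem 1 gives $\xi=O(1)$ and $\eta=O(k^{1/4})$. Hence $1-2\rho=\eta(w-2q)\to0$ and $\xi\to3/2$.

If only the last two equations are used, alternately, then $\xi$ and $\eta$ stay fixed. Each pair of steps increases $\pi$ by a number $t$ with $1/(1+t)+p_{\rm new}=1$. Thus $t>p_{\rm new}>1/\pi_{\rm new}$. It follows that $\pi\to\infty$, $\rho\to0$ and $x\to1/\xi$.

Alternating sufficiently long phases of the two kinds uses every equation infinitely often, and gives $x\to2/3$ along a subsequence.

**Example 2 (zero right-hand sides cannot be admitted).** Use cyclically

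$$x=1,\qquad w-2q=0,\qquad u-p=0,\qquad2p-u=0.$$

Conditions (H1) and (H2) hold. Each hyperplane contains positive definite matrices, so all steps are defined. We claim that $x$ does not tend to $1$.

Suppose it does. After the second step of each cycle, $\rho=1/2$. The next two steps fix $\xi$ and $\eta$, so by (27) they leave $\rho=1/2+o(1)$. Consequently the fourth step changes $\pi$ and $p$ by factors $1+o(1)$. Before that step $\upsilon=1/p\asymp\pi$, and the increment of $\upsilon$ is $-1/2$ times that of $\pi$. Hence $u=1/\upsilon$ also changes by a factor $1+o(1)$. But the fourth step changes $u/p$ from $1$ to $2$, a contradiction.

**Theorem 3.** *There are nine linear equations on symmetric matrices, satisfying (H1)–(H3) with one row per block, and an admissible starting point for which the cyclic unrelaxed Bregman method for $\log\det$ does not converge.*

**Proof.** The ratios of three unbounded multipliers will follow a cyclic negative feedback loop, as in the oscillator of [11].

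*Step 1: the system.* Let $X$ have diagonal blocks $\begin{pmatrix}U&Q\\Q^T&P\end{pmatrix}$, $W$ and $u$. Here $U,Q,P$ have order $6$, $W$ has order $120$, and $u$ is a scalar. Label the six indices $i,i'$, with $i$ taken modulo $3$. Let $B_i$ have ones at $(i,i')$, $(i,(i+1)')$ and the transposed positions, and zeros elsewhere. For a small $\kappa>0$, to be fixed below, put $h_i=\kappa u+\langle B_i,U\rangle$. The equations are

$$\operatorname{tr}U=1,\qquad\operatorname{tr}U+\operatorname{tr}W-2\operatorname{tr}Q=1,\qquad u=1, \tag{28}$$

followed by the three pairs

$$h_i=\kappa,\qquad h_i+P_{ii}+P_{i'i'}=\kappa\qquad(i=1,2,3). \tag{29}$$

The choice $U=I/6$, $u=1$, with all other entries zero, is feasible. Every feasible matrix has $P=0$. The dual matrices are

$$S=\begin{pmatrix}\xi I+E&-\eta I\\-\eta I&\Pi\end{pmatrix}\oplus\eta I_{120}\oplus(\upsilon),\qquad E=\sum_i\zeta_iB_i,$$

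where $\Pi$ is diagonal with entry $\pi_i$ at $i$ and $i'$. The nine parameters are independent linear functions of $z$. Thus (H1)–(H3) hold.

A *plain* sweep uses the equations in the order given. A *doubled* sweep uses the pair $i=1$ twice. Fix $z^0$ and allow any succession of these sweeps. Theorem 1 applies with $M=20$, so all estimates below are uniform over such controls.

*Step 2: asymptotics.* By Theorem 1 and (4), $\xi I+E$ is bounded and $\pi_i=O(\sqrt k)$. Also $1/\pi_i\le P_{ii}=O(k^{-1/2})$. Hence $\pi_i\asymp\sqrt k$ and $\eta=O(k^{1/4})$.

Put $\Lambda=\xi I-\eta^2\Pi^{-1}$, with diagonal entries $1/x_i$. Block inversion gives

$$U=(\Lambda+E)^{-1},\qquad Q=\eta U\Pi^{-1},\qquad P=\Pi^{-1}+\eta^2\Pi^{-1}U\Pi^{-1}.$$

Both $U$ and $U^{-1}$ are bounded. So are $\Lambda$ and $\Lambda^{-1}$, since $\Lambda$ is the diagonal part of $U^{-1}$. The residual estimate gives $\langle B_i,U\rangle\to0$. Therefore

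$$c\|E\|^2\le\operatorname{tr}(E\Lambda^{-1}EU)=\langle E,\Lambda^{-1}-U\rangle=-\langle E,U\rangle\to0.$$

Thus $U=\Lambda^{-1}+o(1)$ and $x_1+x_2+x_3\to1/2$. Next,

$$o(1)=\eta(\operatorname{tr}W-2\operatorname{tr}Q)=120-2\operatorname{tr}(U(\xi I-\Lambda))=132-2\xi+o(1).$$

Hence $\xi\to66$, and both $\pi_iP_{ii}$ and $\pi_iP_{i'i'}$ equal $66x_i+o(1)$.

For positive $\pi=(\pi_1,\pi_2,\pi_3)$, define $\chi(\pi)$ by

$$\chi_i=\frac1{66-\tau/\pi_i},\qquad\sum_i\chi_i=\frac12,\qquad0<\tau<66\min_i\pi_i. \tag{30}$$

Monotonicity determines $\tau$ uniquely. The function $\chi$ is smooth and homogeneous of degree zero, and $\chi_i>1/66$. Compactness and uniqueness in (30) give $x_i=\chi_i(\pi)+o(1)$.

Only the second equation of pair $i$ changes $\pi_i$. Let $\hat A$ be its matrix, $t$ the increment and $X^+$ the new iterate. The first equation of the pair holds exactly before this step. Since $X-X^+=tX\hat AX^+$,

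$$P_{ii}+P_{i'i'}=t\operatorname{tr}(\hat AX\hat AX^+)=t\big(\kappa^2+2x_i(x_i+x_{i+1})+o(1)\big).$$

Here we used $X^+-X\to0$ and $P,Q\to0$. Consequently each use of pair $i$ increases $\log\pi_i$ by

$$(1+e_i)V_i(\pi),\qquad V_i(\pi)=\frac{66}{\pi_i^2(\frac12-\chi_{i-1})},\qquad|e_i|\le(33\kappa)^2+o(1). \tag{31}$$

Let $\theta$ be the projection of $(\log\pi_i)_i$ onto the plane $\sum_i\theta_i=0$. The numbers $v_i=V_i/\sum_lV_l$ and $H_i=v_i-1/3$ depend only on $\theta$. If the $j$-th sweep is plain, it changes $\theta$ by

$$t_j(H(\theta)+e),\qquad t_j\asymp1/j,\qquad\|e\|\le(33\kappa)^2+o(1). \tag{32}$$

For a doubled sweep, the first component of $H$ is replaced by $H_1+\frac23v_1$, and the error bound is doubled.

*Step 3: the field $H$.* This field does not depend on $\kappa$. At a zero of $H$, the three numbers $V_i$ are equal. By (30) and (31), a strict inequality between $\pi_{i-1}$ and $\pi_{l-1}$ then implies the opposite inequality between $\pi_i$ and $\pi_l$. Three applications give a contradiction. So the only zero is $\theta=0$.

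Since $\frac12-\chi_{i-1}\in[\frac1{33},\frac12]$, we have $\min_iv_i\to0$ as $\|\theta\|\to\infty$. Thus $\|H\|$ is bounded away from zero outside every neighborhood of the origin.

Linearization of (30) and (31) gives

$$\chi_i=\tfrac16-\tfrac53\theta_i+O(\|\theta\|^2),\qquad H_i=-\tfrac13(2\theta_i+5\theta_{i-1})+O(\|\theta\|^2).$$

Since $\sum_i\theta_i\theta_{i-1}=-\|\theta\|^2/2$,

$$\langle\theta,H(\theta)\rangle=\tfrac16\|\theta\|^2+O(\|\theta\|^3).$$

Choose $\delta>0$ such that $\langle\theta,H\rangle\ge\|\theta\|^2/12$ and $H_1+\frac23v_1\ge1/9$ whenever $\|\theta\|\le\delta$. Then choose

$$0<\beta<\min\Big\{\frac\delta{24},\ \frac1{18},\ \inf_{\|\theta\|\ge\delta/2}\|H(\theta)\|\Big\},$$

and fix $\kappa$ with $(33\kappa)^2<\beta$. From some sweep on, uniformly over the controls, the error in (32) is at most $\beta$ and each sweep moves $\theta$ by less than $\delta/2$.

*Step 4: conclusion.* Begin with doubled sweeps. While $\|\theta\|\le\delta$, each sufficiently late sweep increases $\theta_1$ by at least $t_j(1/9-2\beta)$. Since $\sum t_j=\infty$, there are arbitrarily late sweeps which end with $\|\theta\|>\delta$. After one of them, use plain sweeps forever.

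By (32), a plain sweep increases $\|\theta\|$ whenever $\delta/2\le\|\theta\|\le\delta$. Hence $\|\theta\|\ge\delta/2$ at the end of every later sweep. If $\theta$ converged to $\theta^*$, its increments in the direction $H(\theta^*)$ would eventually be at least a positive multiple of $t_j$. This is impossible, so $\theta$ does not converge.

If $X^k$ converged, so would the three numbers $\eta^2/\pi_i=\xi-1/x_i$. Their ratios are bounded, and they cannot all tend to zero, because $\sum x_i\to1/2$ and $\xi\to66$. Their limits would thus be positive, and $\theta$ would converge. Therefore $X^k$ does not converge. The multiplier vector at the change to plain sweeps is the required starting point. □

The system (28)–(29) is not given by the marginals of a graph. Whether cyclic IPS itself can have more than one limit point, when the singularity degree exceeds one, is not settled here.
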